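# SHARP ITERATION COUNTS FOR ORTHOGONALLY PRECONDITIONED LINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The methods USYMLQ and USYMQR of Saunders, Simon, and Yip behave like conjugate-gradient methods for $\sqrt{A^*A}$ when their two starting vectors are related by the polar factor of $A$. We determine how much can be gained from another orthogonal matrix $W$, chosen with full knowledge of $A$ but independently of the right-hand side. Within USYMLQ and USYMQR the worst-case rate cannot be improved. For GMRES applied to $AW$, the best $W$ reduces every residual by a factor $\varepsilon\le 1/2$ in

$$\sqrt{2\log_2(\kappa/\varepsilon)}+\log_2\log\kappa+O(1)$$

steps, in the worst case over matrices of condition number at most $\kappa$, where $\kappa\ge2$. The upper and lower bounds differ by an absolute additive constant. For a nonsingular matrix of order $n$ with $m$ distinct singular values, some $W$ gives termination in $\min(m,\lfloor\log_2n\rfloor+1)$ steps, and this bound is sharp for all $m\le n$. The results assume exact arithmetic and do not count the cost of constructing $W$.

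**Key words.** unsymmetric linear systems, orthogonal equivalence, polar decomposition, worst-case GMRES

**AMS subject classifications.** 65F10, 65F08, 15A23

## 1. Introduction

Saunders, Simon, and Yip [14] base their methods for $Ax=b$ on an orthogonal equivalence $P^*AQ=T$, with $T$ tridiagonal. Such a transformation keeps the singular values of $A$ and leaves much freedom in everything else. In [14] this freedom appears as a second starting vector $q_1$, in addition to $p_1=b/\|b\|$.

Let $A=UDV^*$ be a singular value decomposition and put $W_0=VU^*$, the transpose of the orthogonal polar factor. By [14, Thm. 4], the choice $q_1=W_0p_1$ turns the process into the symmetric Lanczos process for $\sqrt{A^*A}$. USYMQR is then equivalent to the minimal residual method for

$$AWy=b,\qquad x=Wy, \tag{1.1}$$

with $W=W_0$. If $A$ has $m$ distinct singular values, it terminates within $m$ steps, compared with the general bound $\min(2m,n)$ of [14, Thm. 5]. If the condition number is at most $\kappa$, its relative residual after $k$ steps is at most

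$$\rho_k(\kappa)=1\Big/\cosh\Big(k\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big). \tag{1.2}$$

Thus about $\frac12\sqrt\kappa\log(2/\varepsilon)$ steps give accuracy $\varepsilon$. This is presented in [14] as the natural, though impractical, form of conjugate gradients for an unsymmetric matrix.

We ask whether $W_0$ is the best orthogonal matrix for the purpose. One might expect so, since no orthogonal $W$ changes the condition number and $W_0$ already makes the system positive definite. Indeed, $W_0$ cannot be beaten by any $W$ for which $AW$ is normal. However, a nonnormal $AW$ can replace $\sqrt\kappa$ by $\sqrt{\log\kappa}$ in the iteration count, and $n$ by $\lfloor\log_2n\rfloor+1$ in the termination bound. We show that neither count can be improved, apart from an additive constant in the first. Equivalently, we determine how slow the singular values alone can force worst-case GMRES to be.

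In § 2 we construct an orthogonal equivalence to a block triangular form. It is applied to linear systems in § 3, and the matching lower bounds are proved in § 4. In § 5 we return to the starting vector of [14] and compare our results with earlier work. Two examples are given in § 6.

## 2. A block triangularization process

Throughout, $A$ is real, square, and nonsingular. Norms are Euclidean, $^*$ is the (conjugate) transpose, and $\log$ is the natural logarithm. We seek orthogonal $P$ and $Q$ with

$$P^*AQ=R=\begin{bmatrix}\lambda_1I&\times&\cdots&\times\\&\lambda_2I&\cdots&\times\\&&\ddots&\vdots\\&&&\lambda_dI\end{bmatrix},\qquad\lambda_i>0. \tag{2.1}$$

The blocks may have different orders. Let $R_i$ be the trailing principal submatrix that begins with $\lambda_iI$. Given a bound $\kappa$ for the condition number, put

$$H=\log\kappa,\qquad\eta_i=2^{-i}H\quad(i\ge0).$$

**THEOREM 1.** *Let $A$ have order $n$ and condition number at most $\kappa$.*

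(a) *There is a factorization* (2.1) *with $d\le\lfloor\log_2n\rfloor+1$.*

(b) *There is a factorization* (2.1), *in general a different one, with*

$$\|I-R_i/\lambda_i\|\le e^{\eta_i}-1+2\eta_i,\qquad i=1,\dots,d. \tag{2.2}$$

*Proof.* We start with a familiar $2\times2$ construction (cf. [8], [9]). For $x>\lambda>y>0$ let

$$M=\begin{bmatrix}\lambda&\xi\\0&xy/\lambda\end{bmatrix},\qquad\xi=\lambda^{-1}\sqrt{(x^2-\lambda^2)(\lambda^2-y^2)}. \tag{2.3}$$

The determinant is $xy$ and the squared Frobenius norm is $x^2+y^2$, so the singular values are $x$ and $y$. The orthogonal polar factor is $G=(M+xy(M^*)^{-1})/(x+y)$. It is a rotation through an angle $\theta$ with

$$\cos\theta=\frac{\lambda+xy/\lambda}{x+y}\ge\frac{2\sqrt{xy}}{x+y}=\frac1{\cosh(\frac12\log(x/y))}.$$

Since $\|G-I\|^2=2-2\cos\theta$ and $1/\cosh t\ge1-t^2/2$, we have

$$\|G-I\|\le\tfrac12\log(x/y). \tag{2.4}$$

Now let $D$ be a positive diagonal matrix. Choose a *pivot* $\lambda$ in the closed interval between its extreme entries. Write the entries above $\lambda$ as $\lambda e^{\alpha_j}$ and those below $\lambda$ as $\lambda e^{-\beta_j}$, where

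$$\alpha_1\ge\alpha_2\ge\cdots,\qquad\beta_1\ge\beta_2\ge\cdots.$$

Pad the shorter list with zeros. Whenever $\alpha_j$ and $\beta_j$ are both positive, replace the two corresponding entries by the block (2.3). Leave all other entries alone. A symmetric permutation of the resulting direct sum has the form

$$\begin{bmatrix}\lambda I&X\\0&D'\end{bmatrix},\qquad D'=\operatorname{diag}(\lambda e^{\alpha_j-\beta_j}). \tag{2.5}$$

This matrix has the singular values of $D$. By (2.4), its polar factor is within $\frac12\log\operatorname{cond}D$ of $I$. The order of $D'$ is less than that of $D$.

Let $D_1$ contain the singular values of $A$. Apply this step to $D_i$ with pivot $\lambda_i$, call the matrix (2.5) $M_i$, and put $D_{i+1}=D'$. Stop when $D_{d+1}$ is empty.

Set $R_d=M_d=\lambda_dI$ and work backwards. If $R_{i+1}$ has the singular values of $D_{i+1}$, write $R_{i+1}=\hat P^*D_{i+1}\hat Q$ with $\hat P,\hat Q$ orthogonal, and define

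$$R_i=\begin{bmatrix}I&0\\0&\hat P^*\end{bmatrix}M_i\begin{bmatrix}I&0\\0&\hat Q\end{bmatrix}=\begin{bmatrix}\lambda_iI&X\hat Q\\0&R_{i+1}\end{bmatrix}. \tag{2.6}$$

Then $R=R_1$ has the singular values of $A$, which gives (2.1).

For (a), take $\lambda_i$ to be a median of the entries of $D_i$. If $D_i$ has order $r$, then $D_{i+1}$ has order at most $\lfloor r/2\rfloor$. Hence $d\le\lfloor\log_2n\rfloor+1$.

For (b), take $\lambda_i$ to be the geometric mean of the two extreme entries of $D_i$. We claim that

$$\operatorname{cond}D_i\le e^{2\eta_i}. \tag{2.7}$$

This holds for $i=1$. If it holds for $i$, all $\alpha_j$ and $\beta_j$ lie in $[0,\eta_i]$. For $j<r$,

$$(\alpha_j-\beta_j)-(\alpha_r-\beta_r)=(\alpha_j-\alpha_r)-(\beta_j-\beta_r),$$

and both terms on the right lie in $[0,\eta_i]$, because the two lists are ordered alike. Thus $\operatorname{cond}D_{i+1}\le e^{\eta_i}=e^{2\eta_{i+1}}$.

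Let $R_i=O_iS_i$ be the polar decomposition. In (2.6) we have $O_{i+1}=\hat P^*\hat Q$. The bound on the polar factor of $M_i$ therefore gives $\|O_i-\operatorname{diag}(I,O_{i+1})\|\le\eta_i$. Since $O_d=I$,

$$\|O_i-I\|\le\eta_i+\eta_{i+1}+\cdots\le2\eta_i.$$

The eigenvalues of $S_i/\lambda_i$ lie in $[e^{-\eta_i},e^{\eta_i}]$. Now (2.2) follows from

$$I-R_i/\lambda_i=(I-O_i)+O_i(I-S_i/\lambda_i).\qquad\square$$

The point of (b) is that one scalar block suffices to take the square root of the condition number, however the singular values are distributed.

## 3. Application to linear systems

Given (2.1), put $W=QP^*$. Then $AW=PRP^*$, and the pivots can be used as inverse step lengths.

**ALGORITHM 1.** Richardson Iteration with an Orthogonal Preconditioner.

(1) Compute (2.1), set $W=QP^*$, and choose $x_0$.

(2) For $i=1,\dots,d$ set $r_{i-1}=b-Ax_{i-1}$ and $x_i=x_{i-1}+\lambda_i^{-1}Wr_{i-1}$.

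Neither $W$ nor the pivots depend on $b$. GMRES [13] applied to (1.1) does at least as well as this iteration.

For $\kappa\ge2$ and $0<\varepsilon\le\frac12$ we use the abbreviations

$$s=\sqrt{2\log_2(\kappa/\varepsilon)},\qquad\ell=\log_2\log\kappa,\qquad E_k=\sum_{i=1}^k(i-\ell)_+,$$

where $x_+=\max(x,0)$. Then $s\ge2$ and $-1<\ell\le s$. Since $\eta_i=2^{\ell-i}$, comparison with an integral gives

$$\prod_{i=1}^k\min(1,\eta_i)=2^{-E_k},\qquad\tfrac12(k-\ell)_+^2-\tfrac12\le E_k\le\tfrac12(k+1-\ell)_+^2. \tag{3.1}$$

**THEOREM 2.** *Algorithm* 1 *gives $r_d=b-Ax_d=0$. With the factorization of Theorem* 1(b),

$$\|r_k\|\le\|r_0\|\prod_{i=1}^k\big(e^{\eta_i}-1+2\eta_i\big),\qquad k\le d. \tag{3.2}$$

*If $\kappa\ge2$ and $0<\varepsilon\le\frac12$, it then reaches $\|r_k\|\le\varepsilon\|r_0\|$ within $\lceil s+\ell+4\rceil$ steps.*

*Proof.* We have $r_k=P\prod_{i\le k}(I-R/\lambda_i)P^*r_0$. The first block column of $I-R_i/\lambda_i$ vanishes. For any polynomial $f$, the last block row of $f(R_i)$ in the partition (2.6) is $[\,0\ \ f(R_{i+1})\,]$. Hence

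$$(I-R_i/\lambda_i)f(R_i)=(I-R_i/\lambda_i)\operatorname{diag}\big(0,f(R_{i+1})\big).$$

By induction,

$$\Big\|\prod_{i\le k}(I-R/\lambda_i)\Big\|\le\prod_{i\le k}\|I-R_i/\lambda_i\|.$$

The factor with $i=d$ is zero, and (2.2) gives (3.2).

Since $e^\eta-1+2\eta\le3e^\eta\min(1,\eta)$ and $\sum_{i\ge1}\eta_i=H$, the product in (3.2) is at most $3^k\kappa\,2^{-E_k}$. Take $k=\lceil s+\ell+4\rceil\le2s+5$. If $k>d$, the iteration has already terminated. Otherwise, by (3.1), the binary logarithm of the bound is at most

$$1.6(2s+5)+\log_2\kappa-\tfrac12(s+4)^2+\tfrac12=\log_2\varepsilon-0.8s+0.5<\log_2\varepsilon.\qquad\square$$

## 4. Lower bounds

We treat finite termination first. The largest number of GMRES steps for (1.1), over all right-hand sides, is the degree of the minimal polynomial of $AW$.

**THEOREM 3.** *Let $1\le m\le n$ and $K=\min(m,\lfloor\log_2n\rfloor+1)$. For every nonsingular $A$ of order $n$ with $m$ distinct singular values, there is an orthogonal $W$ such that the minimal polynomial of $AW$ has degree at most $K$. For some such $A$, the degree is at least $K$ for every orthogonal $W$.*

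*Proof.* The choice $W=W_0$ gives degree $m$. Theorems 1(a) and 2 give degree at most $\lfloor\log_2n\rfloor+1$.

For the second statement choose $1>\delta_1\ge\cdots\ge\delta_n>0$, taking exactly $m$ values, with

$$\delta_{2^{i-1}+1}<\delta_{2^{i-1}}/n,\qquad i=1,\dots,K-1. \tag{4.1}$$

This is possible because $K\le m$ and $2^{K-1}\le n$. Let $A=\operatorname{diag}(\sqrt{1-\delta_j})$ and $B=AW$. The matrix $\Delta=I-B^*B$ has eigenvalues $\delta_j$.

Let $z_1,\dots,z_d$ be the zeros of the minimal polynomial of $B$, repeated according to multiplicity and ordered so that $e_i=1-|z_i|^2$ is nonincreasing. In $\mathbb C^n$ put

$$\mathcal F_i=\ker\prod_{j\le i}(B-z_jI),\qquad\nu_i=\dim\mathcal F_i,\qquad\nu_0=0.$$

On $\ker(B-z_iI)$ we have $v^*\Delta v=e_i\|v\|^2$. The minimax principle gives

$$\nu_i-\nu_{i-1}\le\dim\ker(B-z_iI)\le\#\{j:\delta_j\ge e_i\}. \tag{4.2}$$

If $v\in\mathcal F_j$ and $v\perp\mathcal F_{j-1}$, then $Bv-z_jv\in\mathcal F_{j-1}$ is orthogonal to $v$. Hence $\|Bv\|\ge|z_j|\,\|v\|$, that is, $\|\Delta^{1/2}v\|^2\le e_j\|v\|^2$. Any $v\perp\mathcal F_{i-1}$ is an orthogonal sum of at most $n$ such vectors with $j\ge i$. By the Cauchy–Schwarz inequality it satisfies $v^*\Delta v\le ne_i\|v\|^2$. Therefore

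$$\delta_{\nu_{i-1}+1}\le ne_i,\qquad i\le d. \tag{4.3}$$

Suppose $i\le K-1$ and $\nu_{i-1}\le2^{i-1}-1$. Then $\nu_{i-1}<n$, so $i\le d$. By (4.3) and (4.1), $e_i>\delta_{2^{i-1}+1}$, and (4.2) yields $\nu_i\le2^i-1$. By induction $\nu_{K-1}<n$, and so $d\ge K$. □

We now turn to approximate solutions. Let $\Pi_k$ be the set of real polynomials of degree at most $k$ with value $1$ at the origin. The worst-case GMRES residual [5] is

$$\psi_k(B)=\max_{\|b\|=1}\ \min_{\pi\in\Pi_k}\|\pi(B)b\|.$$

Let $N(\kappa,\varepsilon)$ be the least $k$ such that every $A$ of condition number at most $\kappa$, of any order, admits an orthogonal $W$ with $\psi_k(AW)\le\varepsilon$.

A lower bound for $N$ must allow $AW$ to be far from normal, and it must allow $\pi$ to depend on $b$. We use von Neumann's inequality [11]: if $\|Z\|\le1$ and $g$ is a rational function without poles in the closed unit disk, then $\|g(Z)\|\le\max_{|z|\le1}|g(z)|$. Put $\log^+x=(\log x)_+$, with $\log^+0=0$, and

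$$F(t)=1-e^{-t},\qquad\text{so that}\quad F(t)\ge\tfrac12\min(1,t)\quad(t>0).$$

**LEMMA.** *Let $\|B\|\le1$, and let $u$ be a unit vector with $\|Bu\|\le e^{-y}$. If $\mu_1,\dots,\mu_d\in\mathbb C$ and $t>0$ satisfy $\sum_j\log^+|\mu_j|+2dt\le y$, then*

$$\Big\|\prod_{j=1}^d(I-\mu_jB)u\Big\|\ge\tfrac12F(t)^{d+1}.$$

*Proof.* Put $Z=e^{-2t}B$ and $J=\{j:|\mu_j|\ge e^{-t}\}$. For $j\in J$ let $a_j=e^{-2t}/\mu_j$, so that $|a_j|\le e^{-t}$. Define

$$f(z)=\prod_{j\in J}\frac{a_j-z}{1-\bar a_jz}.$$

The hypothesis gives $|f(0)|\ge e^{-y}$, and hence $\|Zu\|\le e^{-2t}|f(0)|$. We claim that

$$\|f(Z)u\|\ge\tfrac12|f(0)|F(t). \tag{4.4}$$

This is clear if $J$ is empty. Otherwise the Schwarz lemma gives

$$f(z)-f(0)=g(z)\,z\,\big(1-\overline{f(0)}f(z)\big),$$

with $g$ rational and bounded by $1$ on the closed disk. Substitute $Z$ and apply both sides to $u$. Since $\|g(Z)\|\le1$, we obtain $|f(0)|\le\|Zu\|+2\|f(Z)u\|$, which implies (4.4).

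Finally,

$$f(Z)=f(0)\prod_{j\in J}(I-\bar a_jZ)^{-1}\prod_{j\notin J}(I-\mu_jB)^{-1}\prod_{j=1}^d(I-\mu_jB).$$

Each of the $d$ inverses has norm at most $1/F(t)$. Together with (4.4) this proves the lemma. □

**THEOREM 4.** *There is an absolute constant $C_0$ such that, for all $\kappa\ge2$ and $0<\varepsilon\le\frac12$,*

$$-C_0\le N(\kappa,\varepsilon)-\sqrt{2\log_2(\kappa/\varepsilon)}-\log_2\log\kappa\le5.$$

*Proof.* The upper bound follows from Theorem 2. For the lower bound, fix $k\ge1$. We construct a matrix $A$ and derive a necessary condition for $\psi_k(AW)\le\varepsilon$.

*The matrix.* For $0\le i\le k$ let

$$\tau_i=\frac{i+2}{4(i+1)}\,\eta_i.$$

Put $y_0=H$ and $\gamma_0=y_0-\tau_0=H/2$. For $1\le i\le k$ put

$$y_i=\frac{\tau_{i-1}}2=\frac{i+1}{4i}\,\eta_i,\qquad\gamma_i=y_i-\tau_i=\frac{\eta_i}{4i(i+1)},\qquad g_i=\tau_{i-1}-\tau_i=y_i+\gamma_i.$$

These numbers satisfy

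$$\eta_i/4\le y_i\le\eta_i,\qquad y_{i+1}\le y_i/2,\qquad\gamma_i\ge\eta_i/(8k^2),\qquad\gamma_1=H/16. \tag{4.5}$$

Let $A$ be diagonal, with the entry $e^{-y_i}$ repeated $n_i=(k+2)^{2i}$ times for $0\le i\le k$. Then $\|A\|\le1$ and $\operatorname{cond}A\le\kappa$.

*The right-hand side.* Let $W$ be orthogonal and $B=AW$. Let $\mathcal V_i$ be the right singular subspace of $B$ belonging to $e^{-y_i}$. We choose unit vectors $u_i\in\mathcal V_i$ successively so that

$$\mathcal K_i=\operatorname{span}(u_i,Bu_i,\dots,B^ku_i)$$

is orthogonal to $\mathcal V_j$ and to $\mathcal K_j$ for all $j<i$. This is possible because the number of homogeneous linear conditions on $u_i$ is at most

$$(k+1)\sum_{j<i}(n_j+k+1)\le(k+1)(k+2)\frac{n_i-1}{(k+2)^2-1}<n_i.$$

Since $\mathcal K_i$ is orthogonal to the singular subspaces with smaller singular values,

$$\|Bv\|\ge e^{-y_i}\|v\|\quad\text{for all }v\text{ in the complex span of }\mathcal K_i. \tag{4.6}$$

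Take the unit vector

$$b=\frac45u_0+\frac3{5\sqrt k}(u_1+\cdots+u_k),$$

and suppose that $\|\pi(B)b\|\le\varepsilon$ for some $\pi\in\Pi_k$. The vectors $\pi(B)u_i$ are mutually orthogonal, so

$$\|\pi(B)u_0\|\le\tfrac58,\qquad\|\pi(B)u_i\|\le2\sqrt k\,\varepsilon\quad(0\le i\le k). \tag{4.7}$$

*The zeros of $\pi$.* Write $\pi(z)=\prod_{j=1}^k(1-\mu_jz)$, where some $\mu_j$ may vanish. Order the factors so that $h_j=\log^+|\mu_j|$ is nonincreasing, and put $L_i=\sum_{j>i}h_j$.

The absolute values of the coefficients of $\pi$ add up to at most $2^ke^{L_0}$. Since $\|Bu_0\|=e^{-H}$, (4.7) gives

$$\tfrac38\le\|\pi(B)u_0-u_0\|\le2^ke^{L_0-H}.$$

Consequently

$$L_0\ge H-(k+1). \tag{4.8}$$

From now on let $i$ be the least index in $\{0,\dots,k\}$ with $L_i<\tau_i$. It exists because $L_k=0$. By minimality,

$$\sum_{r=j}^ih_r=L_{j-1}-L_i>\tau_{j-1}-\tau_i=\sum_{r=j}^ig_r,\qquad1\le j\le i. \tag{4.9}$$

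In particular $h_j\ge h_i>g_i>y_i$ for $1\le j\le i$.

We estimate $\pi(B)u_i$ from below. The lemma applies to the last $k-i$ factors with $y=y_i$ and $t=\eta_i/(16k^3)$, since

$$L_i+2kt<\tau_i+\gamma_i=y_i.$$

By (4.6), each remaining factor $I-\mu_jB$ multiplies the norm by at least

$$e^{h_j-y_i}-1=e^{h_j-y_i}F(h_j-y_i).$$

With $S=\sum_{j=1}^i(h_j-y_i)$ and (4.7), we obtain

$$4\sqrt k\,\varepsilon\ge e^S\,F(t)^{k-i+1}\prod_{j=1}^iF(h_j-y_i). \tag{4.10}$$

The function $\phi(x)=\log F(x-y_i)$ is increasing and concave for $x>y_i$. Put $w_0=0$ and $w_j=\phi'(h_j)$, so that $w_0\le w_1\le\cdots\le w_i$. Concavity, summation by parts, and (4.9) give

$$\sum_{j=1}^i\big(\phi(h_j)-\phi(g_j)\big)\ge\sum_{j=1}^iw_j(h_j-g_j)=\sum_{j=1}^i(w_j-w_{j-1})\sum_{r=j}^i(h_r-g_r)\ge0.$$

By (4.5), $g_j-y_i\ge y_j/2\ge\eta_j/8$ for $1\le j<i$. If $i\ge1$, also $g_i-y_i\ge\eta_i/(8k^2)$. Therefore

$$\prod_{j=1}^iF(h_j-y_i)\ge16^{-k}k^{-2}\prod_{j=1}^i\min(1,\eta_j). \tag{4.11}$$

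We also have two bounds for $S$:

$$S\ge H-(k+1)-(i+1)\eta_i,\qquad S\ge H/16-(k+1). \tag{4.12}$$

The first follows from $S=L_0-L_i-iy_i$, (4.5), and (4.8). For the second, if $i\ge1$ then (4.9) gives

$$S\ge\sum_{j=1}^i(g_j-y_i)\ge g_1-y_1=H/16.$$

If $i=0$, then $S=0$, and (4.8) with $L_0<H/2$ shows that $H<2(k+1)$.

*Two cases.* The constants implied by $O(\cdot)$ below are absolute.

Suppose $\eta_i>1$. Then $F(t)\ge1/(32k^3)$, and all the minima in (4.11) equal $1$. From (4.10) and the second bound in (4.12),

$$H/16+\log(1/\varepsilon)=O(k\log(2k)).$$

Suppose instead that $\eta_i\le1$. Then $S\ge H-2(k+1)$. With $d=k-i$,

$$F(t)^{d+1}\ge\Big(\frac{\eta_i}{32k^3}\Big)^{d+1}=\eta_i\cdot\frac{2^{d(d+1)/2}}{(32k^3)^{d+1}}\cdot\prod_{j=i+1}^k\eta_j.$$

Here $\eta_i\ge2^{-k}\log2$. The logarithm of the middle factor is a quadratic in $d$ with minimum $-O(\log^2(2k))$. Both factors are thus at least $2^{-O(k)}$. By (4.10), (4.11), and (3.1),

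$$\varepsilon\ge\kappa\,2^{-E_k-O(k)}.$$

We conclude that there is an absolute constant $C_1>0$ with the following property. If $\psi_k(AW)\le\varepsilon$ for our matrix $A$ and some orthogonal $W$, then

$$\tfrac12s^2\le C_1k\log(2k)\qquad\text{or}\qquad\tfrac12s^2\le E_k+C_1k. \tag{4.13}$$

*Choice of $k$.* Put $C_2=4C_1+1$. Choose $s_0\ge C_2+3$ so that $\frac12s^2>2C_1s\log(4s)$ for $s\ge s_0$. For such $s$ take

$$k=\lfloor s+\ell-C_2-1\rfloor.$$

Then $1\le k\le2s$, and the first alternative in (4.13) fails. By (3.1), $E_k\le\frac12(s-C_2)^2\le\frac12s^2-\frac12C_2s$. The second alternative would therefore give $C_2\le4C_1$, so it fails too.

Hence $N(\kappa,\varepsilon)\ge k+1>s+\ell-C_2-1$. If $s<s_0$, then $s+\ell<2s_0$. The theorem follows with $C_0=2s_0$. □

The matrix used here has order less than $(k+2)^{2k+1}$, which is $(\kappa/\varepsilon)^{o(1)}$ as $\kappa/\varepsilon\to\infty$. The lower bound covers every method whose $k$th iterate lies in $W\operatorname{span}(b,AWb,\dots,(AW)^{k-1}b)$. It makes no assertion about methods that also multiply by $A^*$ or $W^*$.

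## 5. The second starting vector and related work

In view of Theorem 2, one might try $q_1=Wp_1$ with a better $W$ in the tridiagonalization of [14]. We show that this cannot improve (1.2).

Take $x_0=0$ and $c=Wb$. By [14, § 2], the $k$th iterates of USYMLQ and USYMQR lie in the span $\mathcal Q_k$ of the first $k$ vectors of

$$c,\quad A^*b,\quad A^*Ac,\quad A^*AA^*b,\quad(A^*A)^2c,\ \dots.$$

We need an elementary observation. For $\pi(z)=\prod(1-\mu_jz)$ put $\tilde\pi(z)=\prod(1-|\mu_j|z)$. Then

$$|\pi(z)|\ge|\tilde\pi(|z|)|,\qquad z\in\mathbb C. \tag{5.1}$$

**THEOREM 5.** *Let $\kappa>1$, $k\ge1$, and $0<\zeta<1$. There is a matrix $A$ of condition number $\kappa$ such that, for every orthogonal $W$, some unit vector $b$ satisfies*

$$\min_{x\in\mathcal Q_k}\|b-Ax\|\ge(1-\zeta)\rho_k(\kappa).$$

*Proof.* Let $\sigma_0,\dots,\sigma_k$ be the extreme points of the Chebyshev polynomial of degree $k$ for $[1,\kappa]$, and let $\varphi_i$ be the associated Lagrange polynomials. Interpolating the Chebyshev polynomial shows that the positive weights $w_i=\rho_k(\kappa)|\varphi_i(0)|$ add up to $1$. For real $\pi$ of degree at most $k$ define

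$$\chi(\pi)=\Big(\sum_iw_i\min\big(|\pi(\sigma_i)|,|\pi(-\sigma_i)|\big)^2\Big)^{1/2}.$$

If $\pi(0)=1$, then (5.1), the Cauchy–Schwarz inequality, and interpolation of $\tilde\pi$ give

$$\chi(\pi)\ge\sum_iw_i|\tilde\pi(\sigma_i)|\ge\rho_k(\kappa).$$

The function $\chi$ is continuous and homogeneous. It vanishes only for $\pi=0$, since $\chi(\pi)=0$ requires $k+1$ distinct zeros. By compactness there is $\Gamma=\Gamma(k,\kappa)$ with $|\pi(\pm\sigma_i)|\le\Gamma\chi(\pi)$ for all $i$ and $\pi$. Put $\omega=\zeta/(\Gamma\sqrt{k+1})$.

Let $A$ be diagonal of order $n$, with $\sigma_i$ repeated $n_i$ times, where $n_i/n\to w_i$ as $n\to\infty$. Let $b_i$ and $c_i$ be the corresponding blocks of $b$ and $c=Wb$. If $b$ is uniformly distributed on the unit sphere, so is $c$. Each of $\|b_i\|^2$ and $\|c_i\|^2$ then has mean $n_i/n$ and variance at most $1/n$. By Chebyshev's inequality we can fix $n$, independently of $W$, so that for some $b$ all the norms $\|b_i\|$ and $\|c_i\|$ are within $\omega$ of $\sqrt{w_i}$.

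For $x\in\mathcal Q_k$, the $i$th block of $b-Ax$ is $\pi_e(\sigma_i)b_i+\pi_o(\sigma_i)c_i$, where $\pi_e$ and $\pi_o$ are the even and odd parts of some $\pi\in\Pi_k$. At $\sigma_i$, the numbers $\big||\pi_e|-|\pi_o|\big|$ and $|\pi_e|+|\pi_o|$ are the smaller and the larger of $|\pi(\pm\sigma_i)|$. The norm of the block is therefore at least

$$\sqrt{w_i}\,\min_\pm|\pi(\pm\sigma_i)|-\omega\Gamma\chi(\pi).$$

The triangle inequality in $\mathbb R^{k+1}$ now gives $\|b-Ax\|\ge(1-\zeta)\chi(\pi)$. □

Thus the starting vector of [14, Thm. 4] is optimal in the worst case among all rules $q_1=Wp_1$ with $W$ orthogonal and independent of $b$. Reichel and Ye [12] choose the second vector from information about the solution. Such choices are outside this class.

Inequality (5.1) also explains why the matrices of § 2 have to be nonnormal. If $B=AW$ is normal, then $\|\pi(B)b\|\ge\|\tilde\pi(\sqrt{B^*B})b\|$ for all $b$. Hence $\psi_k(AW)\ge\psi_k(AW_0)$ for every $k$.

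The closest earlier constructions are those of matrices with prescribed singular values and eigenvalues. They go back to Horn [7], and [8], [9] obtain a triangular form with constant diagonal by $2\times2$ steps. All eigenvalues of $AW$ can therefore be made equal. This alone does not bound the degree of the minimal polynomial or the speed of GMRES, since any nonincreasing residual curve is compatible with any nonzero eigenvalues [6]. The relation between singular values and the curve for a single right-hand side is discussed in [4]. In our problem one $W$ must serve all right-hand sides.

Theorem 3 has an additive predecessor. Choi and Wu [2] proved that every positive semidefinite contraction of order $n$ is a convex combination of $\lfloor\log_2n\rfloor+2$ orthogonal projections, and that this number is sharp. Theorems 1(a) and 3 should be viewed as multiplicative counterparts of their result. We know of no earlier counterpart of the dimension-independent bounds in Theorems 2 and 4.

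Finally, it is known that the worst orthogonal factor can make GMRES take $n$ steps even when $\kappa=1$ [10]. Recent lower bounds for general matrix-vector algorithms show that the orders $\sqrt\kappa\log(1/\varepsilon)$ for positive definite systems and $\kappa\log(1/\varepsilon)$ for general systems are optimal [3], [15]. For normal matrices and transpose-free methods, the dependence on the angular position of the eigenvalues is determined in [1]. These results maximize the cost over a class of matrices. Theorem 4 first minimizes over the orthogonal factor and then maximizes over the singular values.

## 6. Examples

The figures below come from the formulas above and are not the results of experiments.

*Example* 1. Let $A$ have singular values $1,2,\dots,7$. With $W_0$, a general right-hand side requires seven steps. The median rule takes $\lambda_1=4$ and forms the pairs $(7,1)$, $(6,2)$, $(5,3)$. This leaves

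$$D_2=\operatorname{diag}(7/4,\ 3,\ 15/4).$$

Then $\lambda_2=3$ and $D_3=(35/16)$. The resulting matrix $AW$ is annihilated by $(z-4)(z-3)(z-35/16)$, so three steps solve every system.

*Example* 2. Let $\kappa=10^6$ and $\varepsilon=10^{-6}$. By (1.2) and Theorem 5, USYMQR needs more than 7000 steps in the worst case, whatever orthogonal rule supplies its second starting vector. Table 1 shows that 14 steps of Algorithm 1 suffice for every matrix with this condition number, regardless of its order.

TABLE 1. *The bound* (3.2) *on the relative residual for $\kappa=10^6$.*

| $k$ | 4 | 8 | 10 | 12 | 14 |
|---|---|---|---|---|---|
| bound | $9.5\times10^5$ | $4.8\times10^4$ | $1.6\times10^2$ | $3.3\times10^{-2}$ | $4.2\times10^{-7}$ |

The bound allows the Richardson residuals to grow at first. The GMRES residuals for the same matrix $AW$ satisfy the same bound and never increase.

## 7. Conclusions

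We have determined how far the idealized method of [14, Thm. 4] can be improved by changing its orthogonal factor. In exact arithmetic, with $W$ independent of the right-hand side:

- The polar factor gives the best worst-case rate for USYMQR, and the best worst-case GMRES residual among all normal matrices $AW$.
- With a general orthogonal $W$, the worst-case GMRES count is $\sqrt{2\log_2(\kappa/\varepsilon)}+\log_2\log\kappa+O(1)$ for $\kappa\ge2$ and $\varepsilon\le\frac12$. A Richardson iteration attains this count.
- The best possible termination bound is exactly $\min(m,\lfloor\log_2n\rfloor+1)$.

Like the polar factor, our matrices $W$ are built from a singular value decomposition, so they do not give a practical solver. We have not studied rounding errors. It remains open whether some useful class of sparse matrices has inexpensive orthogonal preconditioners that realize part of this gain.

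## REFERENCES

[1] C. CHEN, E. N. W. EPPERLY, M. W. MAHONEY, R. A. MEYER, AND J. URSCHEL, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

[2] M.-D. CHOI AND P. Y. WU, *Convex combinations of projections*, Linear Algebra Appl., 136 (1990), pp. 25–42.

[3] M. DEREZIŃSKI, E. N. EPPERLY, AND R. A. MEYER, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[4] M. EIERMANN AND O. G. ERNST, *Geometric aspects of the theory of Krylov subspace methods*, Acta Numer., 10 (2001), pp. 251–312.

[5] V. FABER, J. LIESEN, AND P. TICHÝ, *Properties of worst-case GMRES*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 1500–1519.

[6] A. GREENBAUM, V. PTÁK, AND Z. STRAKOŠ, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

[7] A. HORN, *On the eigenvalues of a matrix with prescribed singular values*, Proc. Amer. Math. Soc., 5 (1954), pp. 4–7.

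[8] Y. JIANG, W. W. HAGER, AND J. LI, *The geometric mean decomposition*, Linear Algebra Appl., 396 (2005), pp. 373–384.

[9] P. KOSOWSKI AND A. SMOKTUNOWICZ, *On constructing unit triangular matrices with prescribed singular values*, Computing, 64 (2000), pp. 279–285.

[10] N. M. NACHTIGAL, S. C. REDDY, AND L. N. TREFETHEN, *How fast are nonsymmetric matrix iterations?*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 778–795.

[11] J. VON NEUMANN, *Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes*, Math. Nachr., 4 (1951), pp. 258–281.

[12] L. REICHEL AND Q. YE, *A generalized LSQR algorithm*, Numer. Linear Algebra Appl., 15 (2008), pp. 643–660.

[13] Y. SAAD AND M. H. SCHULTZ, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.

[14] M. A. SAUNDERS, H. D. SIMON, AND E. L. YIP, *Two conjugate-gradient-type methods for unsymmetric linear equations*, SIAM J. Numer. Anal., 25 (1988), pp. 927–940.

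[15] O. SHAMIR, *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874, 2026.
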